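\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\av}{av}
\newcommand{\HH}{\mathcal H}
\newcommand{\C}{\mathcal C}
\newcommand{\E}{\mathbb E}
\newcommand{\Ng}{\mathcal N}
\newcommand{\xs}{x^\star}
\newcommand{\zs}{z^\star}
\newcommand{\mus}{\mu^\star}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Asymptotically Efficient Stochastic Conditional Gradient\\
with Augmented Lagrangian and Proximal Step}
\author{Claude}
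\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a smooth convex risk plus two nonsmooth convex terms under an affine constraint, in finite dimension. One nonsmooth term is accessed through its proximal mapping and the other through a linear minimization oracle. We give a single-loop algorithm that stores a fixed number of vectors and uses one sample, one proximal step and one linear minimization per iteration. Our main result is that its last primal-dual iterate lies within $o_P(k^{-1/2})$ of the exact saddle point of the empirical problem built from the same $k$ samples. Beyond moment and Lipschitz conditions on the loss, we assume only that the saddle point is stable under perturbation. The bounded convex set behind the oracle is arbitrary, and neither strict complementarity nor an active manifold is needed. The iterates therefore inherit the limit law of empirical risk minimization, Gaussian or not. On almost every instance they are asymptotically normal with the H\'ajek--Le Cam optimal covariance. The proof shows that an augmented Lagrangian with a vanishing penalty and a large multiplier step removes the discretization bias of conditional gradient steps.
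\end{abstract}

\section{Introduction}

\subsection{Problem Statement}
Let $\HH_p,\HH_d,\HH_v$ be Euclidean spaces and let $A:\HH_p\to\HH_d$ and $T:\HH_p\to\HH_v$ be linear. We are interested in the convex problem
\begin{equation}\label{P}\tag{$\mathcal P$}
\min_{x\in\HH_p}\{f(x)+g(Tx)+h(x):Ax=b\},\qquad f(x)=\E[L(x,\eta)].
\end{equation}
The risk $f$ is observed through the gradients of $L(\cdot,\eta_k)$ for i.i.d.\ samples $\eta_k$. The function $g$ is given by its proximal mapping. The function $h$ has bounded domain $\C$ and is given by a linear minimization oracle, which returns a minimizer of $h+\ip{z,\cdot}$ for a query $z$. This is the finite-dimensional case of the model for which Silveti-Falls, Molinari and Fadili \cite{icgalp} designed ICGALP, a stochastic version of their CGALP algorithm \cite{cgalp}.

The natural benchmark after $k$ samples is the saddle point $(\hat x_k,\hat\mu_k)$ of the \emph{empirical problem}, in which $f$ is replaced by $\frac1k\sum_{i\le k}L(\cdot,\eta_i)$. Under a stability hypothesis its error has order $k^{-1/2}$ and a known limit law \cite{kr,shapiro}. When this error is asymptotically linear in the data, the law is statistically optimal. Computing the benchmark, however, means storing all samples and solving a constrained problem accurately. We ask whether a conditional gradient method that sees each sample once, and calls the oracle once per sample, must be statistically worse.

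\subsection{Contribution and prior work}
We show that nothing has to be lost, not even a constant factor. The iterates of Algorithm~\ref{alg} satisfy $x_k\in\C$ and
\begin{equation}\label{eq:intro}
\|(x_k,\mu_k)-(\hat x_k,\hat\mu_k)\|=o_P(k^{-1/2});
\end{equation}
see Theorem~\ref{thm:main} and Corollary~\ref{cor:erm}. One randomized open-loop schedule works for every $h$, and a deterministic one works for every semialgebraic $h$. The stability hypothesis \ref{A3} holds whenever the saddle point is Lipschitz or semidifferentiable with respect to linear perturbations. Semidifferentiability is the property behind the classical limit theorem for the benchmark itself \cite{kr}. For any convex data, almost every feasible linear perturbation satisfies the hypothesis, and the algorithm is then asymptotically efficient for both the solution and the multiplier.

The obstacle is that the oracle is discontinuous, so its answers keep oscillating near the solution. Conditional gradient steps of size $\gamma$ can be blind to a displacement of the solution of order $\sqrt\gamma$, even in the plane (Example~\ref{ex:blind}). The usual steps $\gamma\gtrsim1/k$ thus leave a bias at least as large as the statistical error. We duplicate the variable and apply a CGALP step to the resulting constraint, with primal step $\gamma$, penalty $\rho$ and multiplier step $\theta$ in the regime
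\[
\rho\gamma\ll 1/k\ll\theta\ll\rho .
\]
The analysis in \cite{icgalp} requires the opposite relation $\theta\lesssim\rho\gamma$. We prove that in our regime the speed is governed by $\theta$, while the average oracle error is governed by $\rho\gamma$ (Theorem~\ref{thm:feas}). This separation is a finite-dimensional phenomenon (Example~\ref{ex:hilbert}).

Existing guarantees for stochastic conditional gradient methods give orders of magnitude. The one-sample variant of ICGALP has ergodic feasibility rate $O(k^{-p})$ for $p<1/8$ \cite{icgalp}. Smoothing gives an objective error $O(k^{-1/3})$ \cite{loca}, and recursive gradient estimators give $O(k^{-1/2})$ \cite{akhtar,zhang}. These bounds need no stability hypothesis, but they identify neither the leading constant nor the law of the error. For deterministic problems, Wang, Pong and Woodstock \cite{wpw} recently went below $k^{-1/2}$ when $\C$ is uniformly convex.

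Efficiency theorems go back to Polyak and Juditsky \cite{pj}. Single-pass methods that match unconstrained empirical risk minimization appear in \cite{frostig,root}. The closest constrained results are those of Duchi and Ruan \cite{dr} and of Davis, Drusvyatskiy and Jiang \cite{ddj}. Their methods use projections or proximal steps for the constraint set. Their proofs rely on strict complementarity and a smooth active manifold, and their limits are Gaussian. To our knowledge, \eqref{eq:intro} is the first efficiency theorem for a conditional gradient method. We also know of no streaming method, even with projections, for which it was established under \ref{A3} alone.

Several ingredients are borrowed. The gradient estimator is that of \cite{storm,zhang}; its efficiency with weights $1/k$ was shown in \cite{root} for unconstrained problems. Splitting by multipliers is used with linear oracles in \cite{asgari,gidel}, and large safeguarded multiplier steps are used in \cite{cgal}. The convexity argument in \eqref{eq:a}--\eqref{eq:b} is akin to those for double averaging \cite{ns} and schedule-free methods \cite{defazio}. The convex body in Lemma~\ref{lem:john} is a variant of a Macbeath region \cite{macbeath}. The main new step is Theorem~\ref{thm:feas}.

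\subsection{Organization}
Section~\ref{sec:not} collects three tools, and Section~\ref{sec:alg} states the algorithm and the hypotheses. Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:ex} derives its statistical consequences and gives examples, and Section~\ref{sec:conc} discusses its limits.

\section{Notation and Preliminaries}\label{sec:not}
Throughout, $h$ is proper, convex and lower semicontinuous, $\C=\dom h$ has diameter at most $D$ with $D\ge1$, and $m=\dim\HH_p$. We write $y_k\le k^{-p+o(1)}$ when $y_k=O(k^{-p+\varepsilon})$ for every $\varepsilon>0$. For random sequences this is meant almost surely, with random constants. We write $y_k=O_P(t_k)$ or $y_k=o_P(t_k)$ when $y_k/t_k$ is bounded in probability or tends to zero in probability; $t_k$ may be random. The letter $c$ denotes deterministic constants that may change from line to line.

The suboptimality of $x\in\C$ as an answer to the query $z$ is
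\[
\gap(x,z)=h(x)+\ip{z,x}-\min_s\{h(s)+\ip{z,s}\}\ge0 .
\]
It vanishes exactly when $-z\in\partial h(x)$.

\begin{lemma}\label{lem:gap}
The function $\gap$ is convex in each variable and $D$-Lipschitz in $z$. For $x,x'\in\C$,
\begin{equation}\label{eq:four}
\gap(x,z)+\gap(x',z')=\gap(x,z')+\gap(x',z)+\ip{z-z',x-x'}.
\end{equation}
If $x'=\prox_h(x-z)$ and $z'=z+x'-x$, then $\gap(x',z')=0$ and $\|x-x'\|^2\le\gap(x,z)$.
\end{lemma}
\begin{proof}
We have $\gap(x,z)=\sup_{s\in\C}\{h(x)-h(s)+\ip{z,x-s}\}$, which gives the first sentence. Identity \eqref{eq:four} follows by expanding both sides. In the last claim, $-z'\in\partial h(x')$ by the definition of the proximal mapping, and \eqref{eq:four} gives the inequality.
\end{proof}

The next lemma replaces the notion of an optimal face. Along a long axis, queries with a small gap must be close to $\zs$. Along a short axis, nearly optimal points cannot oscillate much around $\xs$.

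\begin{lemma}\label{lem:john}
Let $\gap(\xs,\zs)=0$ and $t>0$. There are an orthonormal basis $e_1,\dots,e_m$, depending on $t$, and numbers $a_1(t)\ge\dots\ge a_m(t)>0$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item For all $z$ and $i$, we have $a_i(t)|\ip{e_i,z-\zs}|\le\gap(\xs,z)+\frac12\|z-\zs\|^2+t$.
\item If $y_1,\dots,y_n\in\C$ satisfy $\frac1n\sum_l\gap(y_l,\zs)+\frac12\|\frac1n\sum_ly_l-\xs\|^2\le t$, then
\[
\frac1n\sum_l|\ip{e_i,y_l-\xs}|\le2\sqrt m\,a_i(t)\quad\text{for all }i.
\]
\item If $h$ is semialgebraic, then as $t\to0$ each $a_i(t)$ either has a positive limit or is $O(t^p)$ for some $p>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Phi(e)=\min_{y\in\C}\{\gap(y,\zs)+\frac12\|\xs+e-y\|^2\}$. This function is convex and coercive, and $\Phi(e)\le\frac12\|e\|^2$. Hence $\mathcal B=\{e:\Phi(e)\le t,\ \Phi(-e)\le t\}$ is a symmetric convex body. Let $\mathcal J$ be its inscribed ellipsoid of maximal volume, with semi-axes $a_i(t)e_i$. John's theorem \cite{john} gives $\mathcal J\subset\mathcal B\subset\sqrt m\,\mathcal J$.

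(i) Take $e\in\mathcal B$ and let $y$ attain $\Phi(-e)$. By \eqref{eq:four}, $0\le\gap(y,\zs)+\gap(\xs,z)+\ip{z-\zs,y-\xs}$. Therefore
\[
\ip{z-\zs,e}\le\gap(\xs,z)+\gap(y,\zs)+\ip{z-\zs,y-\xs+e}
\le\gap(\xs,z)+\tfrac12\|z-\zs\|^2+t.
\]
Now choose $e=\pm a_i(t)e_i$.

(ii) For $J\subset\{1,\dots,n\}$ put $p_J=\frac1n\sum_{l\in J}(y_l-\xs)$. The point $\xs+p_J$ is a convex combination of $\xs$ and the $y_l$, so $\gap(\xs+p_J,\zs)\le\frac1n\sum_l\gap(y_l,\zs)$. Testing $y=\xs+p_J$ in $\Phi(p_J)$ and $y=\xs+p_{J^c}$ in $\Phi(-p_J)$ shows that $p_J\in\mathcal B$. For $J=\{l:\ip{e_i,y_l-\xs}\ge0\}$, the quantity to be bounded equals $\ip{e_i,p_J-p_{J^c}}\le2\sqrt m\,a_i(t)$.

(iii) The ellipsoid $\mathcal J$ is unique, so $t\mapsto a_i(t)$ is semialgebraic by the Tarski--Seidenberg theorem. It is bounded on $(0,1]$, and its Puiseux expansion at $0$ gives the claim.
\end{proof}

\begin{lemma}\label{lem:chung}
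Let $y_k\ge0$ and $t_k\in[0,1]$ with $kt_k\to\infty$. If $y_{k+1}\le(1-t_k)y_k+t_kk^{-1+o(1)}$ for large $k$, then $y_k\le k^{-1+o(1)}$.
\end{lemma}
\begin{proof}
Fix $p\in(0,1)$. For large $k$ we have $(k+1)^py_{k+1}\le(1-t_k/2)k^py_k+t_k/2$, so $k^py_k$ is bounded.
\end{proof}

\section{Algorithm and Assumptions}\label{sec:alg}
Put $Kx=(Ax,Tx)$, and let $G(y,y')=g(y')$ if $y=b$ and $G(y,y')=+\infty$ otherwise. Then \eqref{P} is the minimization of $f+h+G\circ K$, and the multiplier $\mu$ lives in $\HH_d\times\HH_v$. By Moreau's identity, evaluating $\prox_{\beta G^*}$ costs one proximal step for $g$.

We keep a copy $v$ of the variable for $h$ and a copy $u$ for $f+G\circ K$. The multiplier of the constraint $v=u$ is denoted by $z$.

\begin{algorithm}\label{alg}
Choose deterministic $x_1=v_1\in\C$, $u_0=u_1$, $z_1$ and $\mu_1$, and set $d_0=0$. For $k=1,2,\dots$, draw $\eta_k$ and compute
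\begin{align*}
d_k&=\nabla L(u_k,\eta_k)+\tfrac{k-1}{k}\big(d_{k-1}-\nabla L(u_{k-1},\eta_k)\big),\\
w_k&=\prox_{\beta G^*}(\mu_k+\beta Ku_k),\qquad R_k=d_k+K^*w_k-z_k,\\
s_k&\in\C\quad\text{with}\quad\gap\big(s_k,\,z_k+\rho_k(v_k-u_k)\big)\le\lambda_k^s,\\
v_{k+1}&=v_k+\gamma_k(s_k-v_k),\\
z_{k+1}&=z_k+\theta_k(v_k-u_k+\tau R_k),\\
\mu_{k+1}&=\mu_k+\theta_k\big((w_k-\mu_k)/\beta-\tau KR_k\big),\\
u_{k+1}&=u_k-\theta_kR_k,\\
x_{k+1}&=x_k+\theta_k(v_k-x_k).
\end{align*}
The output is $(x_k,\mu_k)$.
\end{algorithm}

The lines for $s_k$, $v_{k+1}$ and $z_{k+1}$ form the CGALP step. The terms in $\tau$ are a correction of extragradient type. The output $x_k$ is a convex combination of $x_1$ and oracle answers, whereas $u_k$ may leave $\C$. Each sample is used for two gradient evaluations and then discarded.

We denote the gradient error by $\lambda_k=d_k-\nabla f(u_k)$. The $\sigma$-algebra $\mathcal F_k$ is generated by the whole parameter schedule and by $\eta_1,s_1,\dots,\eta_k,s_k$. The sample $\eta_{k+1}$ is assumed independent of $\mathcal F_k$ for $k\ge0$.

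\subsection{Assumptions}
\subsubsection{Assumptions on the functions}
For $\pi=(\pi_1,\pi_2)$, let $S(\pi)$ be the set of pairs $(x,\mu)$ such that
\begin{equation}\label{eq:S}
0\in\nabla f(x)+\pi_1+\partial h(x)+K^*\mu,\qquad Kx+\pi_2\in\partial G^*(\mu).
\end{equation}
These are the saddle points of the \emph{perturbed problem} $\min_x f(x)+\ip{\pi_1,x}+h(x)+G(Kx+\pi_2)$.
\begin{enumerate}[label=(A.\arabic*)]
\item\label{A1} The functions $g$ and $h$ are proper, convex and lower semicontinuous, $\C$ is bounded, and $f$ is convex and differentiable on $\HH_p$.
\item\label{A2} For all $x,x'$, the vector $\nabla L(x,\eta)$ is square integrable with mean $\nabla f(x)$, and
\[
\E\|\nabla L(x,\eta)-\nabla L(x',\eta)\|^2\le L_f^2\|x-x'\|^2 .
\]
\item\label{A3} The set $S(\pi)$ is nonempty for $\pi$ near $0$. For every $\varepsilon>0$ there are $C_\varepsilon,\delta_\varepsilon>0$ such that
\[
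\|y-y'\|\le\varepsilon\|\pi\|+C_\varepsilon\|\pi-\pi'\|
\]
whenever $\|\pi\|,\|\pi'\|\le\delta_\varepsilon$, $y\in S(\pi)$ and $y'\in S(\pi')$.
\end{enumerate}
Taking $\pi=0$ in \ref{A3} shows that $S(0)$ is a single point $(\xs,\mus)$, and that $S(\pi')$ lies within $c\|\pi'\|$ of it for small $\pi'$. Proposition~\ref{prop:A3} gives sufficient conditions for \ref{A3}. We set
\begin{gather*}
\zs=\nabla f(\xs)+K^*\mus,\qquad \xi(x,\eta)=\nabla L(x,\eta)-\nabla f(x),\\
\xi_k=\xi(\xs,\eta_k),\qquad\bar\xi_k=\frac1k\sum_{i\le k}\xi_i .
\end{gather*}

\subsubsection{Assumptions on the parameters and error terms}
The parameters are constant on the blocks $I_j=\{2^j,\dots,2^{j+1}-1\}$.
\begin{enumerate}[label=(P.\arabic*)]
\item\label{P1} The constants $\beta,\tau>0$ satisfy $2\tau\max\{L_f,\beta\|K\|^2\}\le1$.
\item\label{P2} The deterministic sequence $(\alpha_j)$ satisfies $\alpha_0=1$, $\alpha_j\le\alpha_{j+1}\le2\alpha_j$, $\alpha_j\to\infty$ and $\alpha_j\log\alpha_j=o(j)$.
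\item\label{P3} For $k\in I_j$,
\[
\theta_k=\frac{\alpha_j}{2^j},\qquad\gamma_k=\alpha_j^{-30\ell_j},\qquad\rho_k=\frac{\theta_k}{\alpha_j^3\gamma_k},
\]
where $\ell_j$ is uniformly distributed on $\{1,\dots,\lceil\alpha_j\rceil\}$. If $h$ is semialgebraic, one may instead take $\ell_j=1$ for all $j$.
\item\label{P4} The oracle errors satisfy $\lambda_k^s\le ck^{-3/2}$.
\end{enumerate}
For example, $\alpha_j=(j+1)^{1/30}$ gives $\gamma_k=(j+1)^{-\ell_j}$. When working on a block $I_j$, we write $n=2^j$ and drop the indices of $\alpha,\theta,\gamma,\rho$. We will use repeatedly that
\begin{equation}\label{eq:par}
n^{-o(1)}\le\gamma\le\alpha^{-30},\qquad\frac1{\alpha^2n}=\rho\gamma\le\theta\le\rho\le n^{-1+o(1)},\qquad\theta\le1,
\end{equation}
where the $o(1)$ terms are deterministic.

\section{Main Results}\label{sec:main}
Assumptions \ref{A1}--\ref{A3} and \ref{P1}--\ref{P4} are in force throughout this section. The variables $(u,z,\mu,x)$ move with step $\theta_k$ and treat $v_k$ as an inexact answer to the query $z_k$. The error of this answer is
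\[
F_k=\gap(v_k,z_k).
\]
We first control these variables in terms of $F_k$ and $\lambda_k$. We then show that $F_k$ is much smaller than $1/k$ on average, and finally combine the two facts.

\subsection{Preparatory Results}
A \emph{reference} consists of a vector $\lambda^\circ\in\HH_p$, a pair $(x^\circ,\mu^\circ)\in S(\lambda^\circ,0)$, and $z^\circ=\nabla f(x^\circ)+\lambda^\circ+K^*\mu^\circ$. Thus $\gap(x^\circ,z^\circ)=0$. A tilde denotes the difference from the reference: we subtract $x^\circ$ from $u,v,x$, we subtract $\mu^\circ$ from $\mu,w$, and we subtract $z^\circ$ from $z$. Define
\begin{gather*}
\Delta_k=\nabla f(u_k)-\nabla f(x^\circ),\qquad q_k=(w_k-\mu_k)/\beta,\\
R_k^\circ=R_k-(\lambda_k-\lambda^\circ)=\Delta_k+K^*\tilde w_k-\tilde z_k,\qquad
p_k=x_k-u_k-\tilde z_k+K^*\tilde\mu_k .
\end{gather*}
With a constant $c_0>0$ chosen in the next proof, set
\begin{align*}
\mathcal D_k&=\tfrac12\ip{\Delta_k,\tilde u_k}+\ip{\tilde w_k,K\tilde u_k-q_k}+\tfrac\beta2\|q_k\|^2+\tfrac\tau2\|R_k^\circ\|^2,\\
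V_k^\circ&=\tfrac12\big(\|\tilde u_k\|^2+\|\tilde z_k\|^2+\|\tilde\mu_k\|^2+c_0\|p_k\|^2+\gap(x_k,z^\circ)\big),\\
\mathcal E_k^\circ&=\gap(x^\circ,z_k)+\tfrac12\big(\gap(v_k,z^\circ)+\gap(x_k,z^\circ)+\mathcal D_k+c_0\|x_k-u_k\|^2\big).
\end{align*}
Every summand is nonnegative. For the second summand of $\mathcal D_k$, this follows from $Ku_k-q_k\in\partial G^*(w_k)$ and $Kx^\circ\in\partial G^*(\mu^\circ)$.

The quadratic part of $V_k^\circ$ is a positive definite form in $(\tilde u_k,\tilde z_k,\tilde\mu_k,\tilde x_k)$. Since $\nabla f$ is Lipschitz and $\mu^\circ=\prox_{\beta G^*}(\mu^\circ+\beta Kx^\circ)$, the vectors $\tilde w_k,q_k,R_k^\circ$ also have norm at most $c\sqrt{V_k^\circ}$. The next two lemmas are pathwise statements, and their constants do not depend on the reference.

\begin{lemma}[Energy estimate]\label{lem:energy}
For every reference and every $k$,
\begin{equation}\label{eq:energy}
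\begin{split}
V_{k+1}^\circ\le{}&V_k^\circ-\theta_k\mathcal E_k^\circ+\theta_kF_k+c\theta_k\|\lambda_k-\lambda^\circ\|\sqrt{V_k^\circ}\\
&+c\theta_k^2\big(V_k^\circ+\|\lambda_k-\lambda^\circ\|^2+\|\tilde v_k\|^2\big).
\end{split}
\end{equation}
\end{lemma}
\begin{proof}
We omit the index $k$. Up to a fixed linear function of $\lambda_k-\lambda^\circ$, the increments of $u,z,\mu,x$ divided by $\theta$ are
\[
\dot u=-R^\circ,\qquad\dot z=\tilde v-\tilde u+\tau R^\circ,\qquad\dot\mu=q-\tau KR^\circ,\qquad\dot x=v-x .
\]
In the expansion of the quadratic part of $V^\circ$, this linear function and the second-order term produce the last two terms of \eqref{eq:energy}. It remains to bound the first-order term.

Since $\tilde z-K^*\tilde\mu=\Delta+\beta K^*q-R^\circ$, we have
\begin{align*}
\ip{\tilde u,\dot u}+\ip{\tilde z,\dot z}+\ip{\tilde\mu,\dot\mu}
={}&\ip{\tilde z,\tilde v}-\ip{\Delta,\tilde u}-\ip{\tilde w,K\tilde u-q}-\beta\|q\|^2\\
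&-\tau\|R^\circ\|^2+\tau\ip{\Delta+\beta K^*q,R^\circ}.
\end{align*}
The last term is at most $\frac\tau2\|R^\circ\|^2+\tau\|\Delta\|^2+\tau\beta^2\|K\|^2\|q\|^2$. Cocoercivity gives $\|\Delta\|^2\le L_f\ip{\Delta,\tilde u}$. By \ref{P1}, the whole expression is therefore at most $\ip{\tilde z,\tilde v}-\mathcal D$.

Next,
\[
p=(x-u)-(\Delta+\beta K^*q-R^\circ),\qquad
\dot p=-(x-u)+(1-\tau)R^\circ+K^*(q-\tau KR^\circ).
\]
The vectors $\Delta,q,R^\circ$ have norm at most $c\sqrt{\mathcal D}$. Hence $\ip{p,\dot p}\le-\frac12\|x-u\|^2+c_1\mathcal D$ for a constant $c_1>0$, and we fix $c_0=1/(2c_1)$.

Finally, convexity gives $\gap(x_{k+1},z^\circ)-\gap(x,z^\circ)\le\theta(\gap(v,z^\circ)-\gap(x,z^\circ))$, and \eqref{eq:four} gives $\ip{\tilde z,\tilde v}=F-\gap(v,z^\circ)-\gap(x^\circ,z)$. Adding these contributions yields \eqref{eq:energy}.
\end{proof}

\begin{lemma}[Contraction]\label{lem:contr}
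For all $\varepsilon,M>0$ there are $\kappa\in(0,1]$ and $C,\delta>0$ such that, if $V_k^\circ\le M$, $\|\lambda^\circ\|\le\delta$ and $\theta_k\le\delta$, then
\begin{equation}\label{eq:contr}
V_{k+1}^\circ\le(1-\kappa\theta_k)V_k^\circ+\kappa\theta_k\varepsilon\|\lambda^\circ\|^2
+C\theta_k\big(\|\lambda_k-\lambda^\circ\|^2+F_k+\theta_k\|\tilde v_k\|^2\big).
\end{equation}
\end{lemma}
\begin{proof}
We omit $k$ and put $U=\mathcal E^\circ+\sqrt{V^\circ\mathcal E^\circ}$. Constants named $C$ may depend on $\varepsilon$ and $M$; those named $c$ do not. The identity
\[
\ip{\tilde z,\tilde x}=\ip{\tilde z,x-u}+\ip{\Delta,\tilde u}+\ip{\tilde w,K\tilde u-q}+\ip{\tilde w,q}-\ip{R^\circ,\tilde u}
\]
and \eqref{eq:four} show that $\gap(x,z)\le cU$. Let $(x',z')$ be given by Lemma~\ref{lem:gap}. Then $(x',w)\in S(\pi')$ with
\[
\pi_1'=\lambda^\circ+(z'-z)+\nabla f(u)-\nabla f(x')-R^\circ,\qquad\pi_2'=K(u-x')-q .
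\]
With $\pi=(\lambda^\circ,0)$, this gives $\|\pi'-\pi\|^2\le cU$.

Let $\omega=\|(x',w)-(x^\circ,\mu^\circ)\|$. Proximal mappings are nonexpansive and $x^\circ=\prox_h(x^\circ-z^\circ)$, so $\omega\le c\sqrt M$. Fix $\varepsilon'>0$ and suppose $\|\lambda^\circ\|\le\delta_{\varepsilon'}/2$. Then
\[
\omega\le\varepsilon'\|\lambda^\circ\|+C\|\pi'-\pi\|.
\]
Indeed, this is \ref{A3} when $\|\pi'-\pi\|\le\delta_{\varepsilon'}/2$, and otherwise it follows from $\omega\le c\sqrt M$.

We have $\tilde u=\tilde x-(x-u)$, $\tilde\mu=\tilde w-\beta q$ and $\tilde z=\Delta+K^*\tilde w-R^\circ$. Hence
\[
V^\circ\le c(\omega^2+U)\le c\varepsilon'^2\|\lambda^\circ\|^2+CU .
\]
Choose $\varepsilon'$ small and apply Young's inequality to $\sqrt{V^\circ\mathcal E^\circ}$. This gives $V^\circ\le\frac\varepsilon2\|\lambda^\circ\|^2+\frac1{2\kappa}\mathcal E^\circ$ for some $\kappa\in(0,1]$. Insert this bound in \eqref{eq:energy}. By Young's inequality, and for $\theta$ small, the last two terms of \eqref{eq:energy} are at most $\kappa\theta V^\circ+C\theta(\|\lambda_k-\lambda^\circ\|^2+\theta\|\tilde v\|^2)$.
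\end{proof}

From now on, $V_k$ and $\mathcal E_k$ without superscript refer to $\lambda^\circ=0$, that is, to $(\xs,\mus,\zs)$.

\begin{lemma}[Rough rates]\label{lem:rough}
Almost surely, $V_k+F_k+\|\lambda_k\|^2\le k^{-1+o(1)}$ and $\|\lambda_k-\bar\xi_k\|=o(k^{-3/4})$.
\end{lemma}
\begin{proof}
The recursion for $d_k$ gives $k\lambda_k=\sum_{i\le k}(\xi_i+\chi_i)$, where
\[
\chi_i=\xi(u_i,\eta_i)-\xi(\xs,\eta_i)+(i-1)\big(\xi(u_i,\eta_i)-\xi(u_{i-1},\eta_i)\big).
\]
Both $\xi_i$ and $\chi_i$ are martingale differences. We have $\|R_k\|\le c\sqrt{V_k}+\|\lambda_k\|$ and $1\le k\theta_k\le k^{o(1)}$. So \ref{A2} yields
\begin{equation}\label{eq:chi}
\E[\|\chi_{k+1}\|^2\mid\mathcal F_k]\le c(k\theta_k)^2(V_k+\|\lambda_k\|^2).
\end{equation}
By Lemma~\ref{lem:gap}, \eqref{eq:par} and \ref{P4},
\begin{equation}\label{eq:Frough}
\begin{split}
F_{k+1}&\le(1-\gamma_k)F_k+\gamma_k\big(\lambda_k^s+D\rho_k\|v_k-u_k\|\big)+D\|z_{k+1}-z_k\|\\
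&\le(1-\gamma_k)F_k+c\theta_k\big(1+\sqrt{V_k}+\|\lambda_k\|\big).
\end{split}
\end{equation}

Let $M_k=\max_{i\le k}\max\{1,\E V_i,\E\|\lambda_i\|^2\}$. It is finite by induction, using \eqref{eq:energy}, \eqref{eq:chi} and \eqref{eq:Frough}. Orthogonality of martingale increments gives $\E\|\lambda_{k+1}\|^2\le k^{-1+o(1)}M_k$. In \eqref{eq:Frough}, replace $\gamma_k$ by its deterministic lower bound and apply Lemma~\ref{lem:chung} to $\E F_k/M_k$. This gives $\E F_k\le k^{-1+o(1)}M_k$. Now \eqref{eq:energy} and the Cauchy--Schwarz inequality imply
\[
\E(V_{k+1}-V_k)_+\le k^{-3/2+o(1)}M_k .
\]
Thus $M_{k+1}\le(1+k^{-5/4})M_k$ for large $k$, and $M_k$ is bounded. It follows that $\sum_k\E(V_{k+1}-V_k)_+<\infty$, so $\sup_kV_k<\infty$ almost surely.

Doob's inequality for the martingale $k\lambda_k$ on each block, together with the Borel--Cantelli lemma, gives $\|\lambda_k\|^2\le k^{-1+o(1)}$. We now apply Lemma~\ref{lem:chung} along each path, first to \eqref{eq:Frough} and then to \eqref{eq:contr} with $M=1+\sup_kV_k$. This gives the bounds on $F_k$ and $V_k$.

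By \eqref{eq:chi}, the martingale $\sum_kk^{-1/4}\chi_k$ now has almost surely finite predictable quadratic variation, so it converges. Kronecker's lemma gives $\|\sum_{i\le k}\chi_i\|=o(k^{1/4})$, which is the last claim.
\end{proof}

\subsection{Asymptotic feasibility}
We now study the constraint $v=u$. Since $\|u_k-\xs\|\le k^{-1/2+o(1)}$, its residual is essentially $r_k=v_k-\xs$. On a block $I_j$, write $\av(y_k)=\frac1n\sum_{k\in I_j}y_k$ and
\begin{gather*}
\psi(z)=\gap(\xs,z),\qquad\hat z_k=z_k+\rho r_k,\\
X_k=\psi(\hat z_k)-\psi(z_k),\qquad W_k=\psi(z_k)+\frac\theta{2\gamma}\|r_k\|^2 .
\end{gather*}
The last quantity is also defined at $k=2n$, with the parameters of $I_j$.

\begin{lemma}[Feasibility estimate]\label{lem:feas}
Almost surely, for all large $j$,
\begin{gather}
\av(X_k)\le D^2\rho\gamma,\qquad\av\|r_k\|^2\le D^2\gamma,\label{eq:f1}\\
\av(F_k)\le D^2\rho\gamma+\frac\theta\gamma\av\|r_k\|^2\le2D^2\theta,\label{eq:f2}\\
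W_{k+1}-W_k\le\theta\big(D^2\gamma-\|r_k\|^2\big)\qquad(k\in I_j).\label{eq:f3}
\end{gather}
\end{lemma}
\begin{proof}
Let $\Ng$ denote any quantity of norm at most $n^{-3/2+o(1)}$, uniformly on the block. Such quantities are stable under multiplication by $n^{o(1)}$. By \eqref{eq:par} they are $o(\theta\gamma)$, hence also $o(\rho\gamma)$.

Lemma~\ref{lem:rough} bounds $\|u_k-\xs\|$, $\|R_k\|$, $F_k$ and $\psi(z_k)\le D\|z_k-\zs\|$ by $n^{-1/2+o(1)}$. Consequently
\[
z_{k+1}=z_k+\theta r_k+\Ng,\qquad\gap(s_k,\hat z_k)=\Ng .
\]
Put $Y_k=\gap(s_k,z_k)\ge0$ and $Z_k=\ip{r_k,s_k-\xs}$. We have four relations:
\begin{align}
\psi(z_{k+1})-\psi(z_k)&\le(\theta/\rho)X_k+\Ng,\label{eq:a}\\
X_k+Y_k+\rho Z_k&=\Ng,\label{eq:b}\\
F_{k+1}&\le(1-\gamma)F_k+\gamma Y_k+\psi(z_{k+1})-\psi(z_k)+\theta\ip{r_k,r_{k+1}}+\Ng,\label{eq:c}\\
\|r_{k+1}\|^2-\|r_k\|^2&\le2\gamma\big(Z_k-\|r_k\|^2\big)+\gamma^2D^2.\label{eq:d}
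\end{align}
For \eqref{eq:a}, note that $z_k+\theta r_k=(1-\theta/\rho)z_k+(\theta/\rho)\hat z_k$ and that $\psi$ is convex and Lipschitz. Relation \eqref{eq:b} is \eqref{eq:four} for the pairs $(s_k,\hat z_k)$ and $(\xs,z_k)$. Relation \eqref{eq:c} is \eqref{eq:four} for $(v_{k+1},z_{k+1})$ and $(\xs,z_k)$, followed by convexity of $\gap(\cdot,z_k)$. For \eqref{eq:d}, expand $r_{k+1}=r_k+\gamma(s_k-v_k)$.

We now average over the block. The increments of $\psi(z_k)$, $F_k$ and $(\rho/\gamma)\|r_k\|^2$ telescope, and their averages are $\Ng$. Thus \eqref{eq:a} gives $\av(X_k)\ge\Ng$, while \eqref{eq:b} and \eqref{eq:d} give
\[
\av(X_k)+\av(Y_k)+\rho\av\|r_k\|^2\le\tfrac12D^2\rho\gamma+\Ng .
\]
So each of the three terms on the left is at most $\frac12D^2\rho\gamma+\Ng$, which proves \eqref{eq:f1}. Averaging \eqref{eq:c}, with $2\ip{r_k,r_{k+1}}\le\|r_k\|^2+\|r_{k+1}\|^2$, gives
\[
\av(F_k)\le\av(Y_k)+(\theta/\gamma)\av\|r_k\|^2+\Ng ,
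\]
which proves \eqref{eq:f2}.

Finally, \eqref{eq:a} and \eqref{eq:b} imply $\psi(z_{k+1})-\psi(z_k)\le-\theta Z_k+\Ng$. Adding $\theta/(2\gamma)$ times \eqref{eq:d} cancels $Z_k$ and gives \eqref{eq:f3}.
\end{proof}

\begin{lemma}\label{lem:second}
As $j\to\infty$, we have $\max_{n\le k\le2n}V_k=O_P(\alpha^2/n)$ and $\av(\mathcal E_k)=O_P(\theta)$.
\end{lemma}
\begin{proof}
Let $\Xi_j=1+n\av\|\bar\xi_k\|^2$, so that $\E\Xi_j\le c$. By Lemma~\ref{lem:rough}, almost surely for large $j$ we have $\av\|\lambda_k\|^2\le2\Xi_j/n$ and $V_k\le1$ on the block. Then \eqref{eq:contr} and \eqref{eq:f2} give
\begin{equation}\label{eq:Vblock}
V_k\le(1-\kappa\theta)^{k-n}V_n+c\alpha^2\Xi_j/n\qquad(n\le k\le2n).
\end{equation}
Put $B_j=2^jV_{2^j}/\alpha_j^2$. For all large $j$,
\[
B_{j+1}\le2e^{-\kappa\alpha_j}B_j+c\Xi_j\le\tfrac12B_j+c\Xi_j .
\]
Hence $B_j\le o(1)+c\sum_{i<j}2^{i-j}\Xi_i$ almost surely. The sum has bounded expectation, so $B_j=O_P(1)$, and \eqref{eq:Vblock} gives the first claim.

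For the second claim, sum \eqref{eq:energy} over the block and divide by $n\theta=\alpha$. For large $j$,
\[
\av(\mathcal E_k)\le\frac{V_n}\alpha+\av(F_k)+c\Big(\av\|\lambda_k\|^2\,\max_{k\in I_j}V_k\Big)^{1/2}+c\theta=O_P(\theta).\qedhere
\]
\end{proof}

The bounds $\av\|r_k\|^2=O(\gamma)$ and $\av(F_k)=O(\theta)$ are the usual ones for conditional gradient steps. They are not enough, because $\theta\gg1/n$. The next theorem improves both.

\begin{theorem}[Feasibility]\label{thm:feas}
As $j\to\infty$,
\[
\av\|r_k\|^2=O_P(\alpha^{-3}\gamma)\qquad\text{and}\qquad\av(F_k)=O_P(\rho\gamma)=O_P\Big(\frac1{\alpha^2n}\Big).
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:john} with the deterministic value $t=\alpha^3/n$, and write $a_i=a_i(t)$.

\emph{Step 1: no axis has a critical length.} We claim that, with probability tending to one,
\begin{equation}\label{eq:sep}
a_i\notin\big(\alpha^{-5}\sqrt\gamma,\ \alpha^{10}\sqrt\gamma\big)\qquad\text{for all }i.
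\end{equation}
The intervals $(\alpha^{-15\ell-5},\alpha^{-15\ell+10})$, $\ell\ge1$, are pairwise disjoint. So at most $m$ values of $\ell_j$ violate \eqref{eq:sep}, and this has probability at most $m/\alpha$. If instead $h$ is semialgebraic and $\ell_j=1$, the interval is $(\alpha^{-20},\alpha^{-5})$. Lemma~\ref{lem:john}(iii) then gives \eqref{eq:sep} for all large $j$, because $\alpha\to\infty$ and $\alpha\le n^{o(1)}$.

\emph{Step 2: the first moment.} We show that
\begin{equation}\label{eq:L1}
\av\|r_k\|=O_P(\alpha^{-5}\sqrt\gamma).
\end{equation}
Since $\rho r_k=\hat z_k-z_k$, we can apply Lemma~\ref{lem:john}(i) at these two points. Together with \eqref{eq:f1} and Lemma~\ref{lem:second}, this gives
\begin{align*}
a_i\rho\av|\ip{e_i,r_k}|&\le\av(X_k)+2\av(\psi(z_k))+c\max_{k\in I_j}V_k+c\rho^2+2t\\
&=O_P(\alpha^3/n).
\end{align*}
Because $1/\rho=\alpha^2n\gamma$, we obtain
\begin{equation}\label{eq:long}
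\av|\ip{e_i,r_k}|=O_P(\alpha^5\gamma/a_i).
\end{equation}

On the other hand, the recursion for $x_k$ gives $\av(r_k)=\av(x_k-\xs)+(x_{2n}-x_n)/\alpha$. By Lemma~\ref{lem:second},
\[
\av\big(\gap(v_k,\zs)\big)+\tfrac12\|\av(r_k)\|^2=O_P(\alpha^2/n)=o_P(t).
\]
With probability tending to one, Lemma~\ref{lem:john}(ii) therefore applies to the points $v_k$, $k\in I_j$, and gives
\begin{equation}\label{eq:short}
\av|\ip{e_i,r_k}|\le2\sqrt m\,a_i .
\end{equation}
On the event \eqref{eq:sep}, use \eqref{eq:long} when $a_i\ge\alpha^{10}\sqrt\gamma$ and \eqref{eq:short} when $a_i\le\alpha^{-5}\sqrt\gamma$. Summing over $i$ proves \eqref{eq:L1}.

\emph{Step 3: the second moment.} By \eqref{eq:f1} and Lemma~\ref{lem:second}, $\av(W_k)=O_P(\theta)$. Moreover $W_n,W_{2n}\le n^{-1/2+o(1)}$, so $\av(W_{k+1})=O_P(\theta)$ as well. Hence the set
\[
J=\{k\in I_j:W_{k+1}>\alpha^3\theta\}
\]
satisfies $|J|/n=O_P(\alpha^{-3})$. For every $k\in I_j$,
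\[
(W_{k+1}-\alpha^3\theta)_+-(W_k-\alpha^3\theta)_+\le\mathbf 1_J(k)\,(W_{k+1}-W_k).
\]
Summing this inequality and using \eqref{eq:f3}, we find
\[
\frac1n\sum_{k\in J}\|r_k\|^2\le D^2\gamma\frac{|J|}n+\frac{W_n}{\alpha}=O_P(\alpha^{-3}\gamma).
\]
For $k\in I_j\setminus J$ we have $\|r_{k+1}\|^2\le2\alpha^3\gamma$, and so $\|r_k\|\le\|r_{k+1}\|+\gamma D\le c\alpha^{3/2}\sqrt\gamma$. By \eqref{eq:L1},
\[
\frac1n\sum_{k\in I_j\setminus J}\|r_k\|^2\le c\alpha^{3/2}\sqrt\gamma\,\av\|r_k\|=O_P(\alpha^{-7/2}\gamma).
\]
This proves the first assertion. The second follows from \eqref{eq:f2}, since $\alpha^{-3}\theta=\rho\gamma$.
\end{proof}

\subsection{Optimality}
We can now show that the iterates solve, to first order, the problem perturbed by the sample mean of the noise.

\begin{theorem}[Optimality]\label{thm:main}
Under \ref{A1}--\ref{A3} and \ref{P1}--\ref{P4}, the output $(x_k,\mu_k)$ of Algorithm~\ref{alg} converges almost surely to $(\xs,\mus)$. The set $S(\bar\xi_k,0)$ is almost surely nonempty for large $k$, and
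\begin{equation}\label{eq:main}
\sup_{(x^\circ,\mu^\circ)\in S(\bar\xi_k,0)}\|(x_k,\mu_k)-(x^\circ,\mu^\circ)\|=o_P(k^{-1/2}).
\end{equation}
In particular, $\|(x_k,\mu_k)-(\xs,\mus)\|=O_P(k^{-1/2})$ and $\|Ax_k-b\|=o_P(k^{-1/2})$.
\end{theorem}
\begin{proof}
Convergence follows from Lemma~\ref{lem:rough}, and nonemptiness from $\bar\xi_k\to0$ and \ref{A3}. Let $k\in I_j$ and put $k'=k-\lfloor n/(2\sqrt\alpha)\rfloor$. The window $[k',k]$ lies in $I_{j-1}\cup I_j$, where $\alpha/n\le\theta_i\le2\alpha/n$. In particular, $\sum_{i=k'}^{k-1}\theta_i\ge\sqrt\alpha/4$ for large $j$.

For $i$ in the window,
\[
\bar\xi_i-\bar\xi_{k'}=\frac1i\sum_{l=k'+1}^i\xi_l-\frac{i-k'}{i}\,\bar\xi_{k'} .
\]
By Doob's inequality, the maximum of the squared norm of this vector has expectation $O((k-k')/n^2)=o(1/n)$. With Lemma~\ref{lem:rough}, we get
\begin{equation}\label{eq:window}
\max_{k'\le i\le k}\|\lambda_i-\bar\xi_k\|^2=o_P(1/n).
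\end{equation}

Take any reference with $\lambda^\circ=\bar\xi_k$. This choice depends on the samples up to time $k$, which is allowed because Lemma~\ref{lem:contr} holds pathwise. By \ref{A3}, for large $k$ the triple $(x^\circ,\mu^\circ,z^\circ)$ is within $c\|\bar\xi_k\|$ of $(\xs,\mus,\zs)$. By \eqref{eq:four},
\[
\gap(x_i,z^\circ)\le\gap(x_i,\zs)+\ip{z^\circ-\zs,x_i-x^\circ}.
\]
Hence $V_i^\circ\le c(V_i+\|\bar\xi_k\|^2)$, which is at most $1$ on the window for large $k$.

Fix $\varepsilon>0$ and iterate \eqref{eq:contr} with $M=1$. The weights $\kappa\theta_i\prod_{l=i+1}^{k-1}(1-\kappa\theta_l)$ sum to at most one. So, almost surely for large $k$,
\begin{align*}
V_k^\circ\le{}&\varepsilon\|\bar\xi_k\|^2+ce^{-\kappa\sqrt\alpha/4}\big(V_{k'}+\|\bar\xi_k\|^2\big)
+\frac C\kappa\max_{k'\le i\le k}\|\lambda_i-\bar\xi_k\|^2\\
&+C\sum_{i\in I_{j-1}\cup I_j}\Big(\theta_iF_i+c\theta_i^2\big(\|r_i\|^2+\|\bar\xi_k\|^2\big)\Big).
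\end{align*}
The right-hand side does not depend on the choice of $(x^\circ,\mu^\circ)$. Its second term is $e^{-\kappa\sqrt\alpha/4}O_P(\alpha^2/n)=o_P(1/n)$ by Lemma~\ref{lem:second}. Its third term is $o_P(1/n)$ by \eqref{eq:window}. Its last term is $O_P(1/(\alpha n))$ by Theorem~\ref{thm:feas} and \eqref{eq:par}. Thus
\[
kV_k^\circ\le\varepsilon k\|\bar\xi_k\|^2+o_P(1).
\]
Since $k\E\|\bar\xi_k\|^2$ is constant and $\varepsilon$ is arbitrary, \eqref{eq:main} follows. The last two statements follow from \ref{A3} and $Ax^\circ=b$.
\end{proof}

\section{Stochastic Examples}\label{sec:ex}

\subsection{Stable problems}
We call $S$ \emph{semidifferentiable} at $0$ if $S(\pi)$ is nonempty for $\pi$ near $0$ and
\[
\sup_{y\in S(\pi)}\|y-(\xs,\mus)-S'(\pi)\|=o(\|\pi\|)
\]
for a continuous, positively homogeneous map $S'$, with $S(0)=\{(\xs,\mus)\}$.

\begin{proposition}\label{prop:A3}
Suppose that \ref{A1} and \ref{A2} hold.
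\begin{enumerate}[label=(\roman*)]
\item If $S$ is single-valued and Lipschitz near $0$, then \ref{A3} holds. This is the case for every $h$ when $f$ is strongly convex and $A$ and $g$ are absent.
\item If $S$ is semidifferentiable at $0$, then \ref{A3} holds.
\item For Lebesgue almost every $\pi$, either the perturbed problem is infeasible, or its solution map $S(\pi+\cdot)$ is semidifferentiable at $0$ with a linear derivative.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) The first statement is immediate. The second holds because the inverse of a maximal strongly monotone operator is everywhere defined and Lipschitz.

(ii) It suffices to prove the inequality of \ref{A3} for $S'$. By homogeneity and uniform continuity on bounded sets, there is $\delta>0$ such that $\|S'(\pi)-S'(\pi')\|\le\varepsilon\|\pi\|$ when $\|\pi-\pi'\|\le\delta\|\pi\|$. Otherwise,
\[
\|S'(\pi)-S'(\pi')\|\le c(\|\pi\|+\|\pi'\|)\le c(1+2/\delta)\|\pi-\pi'\|.
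\]

(iii) Feasibility means that $\pi_2$ belongs to the convex set $\Omega=\dom G-K\C$, whose boundary is a null set. For $\pi_2\in\operatorname{int}\Omega$, boundedness of $\C$ and Fenchel--Rockafellar duality give $S(\pi)\ne\emptyset$. By \eqref{eq:S}, the map $\pi\mapsto S(-\pi_1,\pi_2)$ is the inverse of a maximal monotone operator. Mignot's theorem \cite[Theorem~12.65]{rw} states that such a map is single-valued and differentiable at almost every interior point of its domain.
\end{proof}

\subsection{Risk minimization with one sample per iteration}
To define the empirical problem as a convex program, we add the following hypothesis.
\begin{enumerate}[label=(E.\arabic*)]
\item\label{E1} Each $L(\cdot,\eta)$ is convex, and $\nabla L(\cdot,\eta)$ is Lipschitz with a square integrable constant.
\end{enumerate}

\begin{corollary}\label{cor:erm}
Assume the hypotheses of Theorem~\ref{thm:main} and \ref{E1}, and let $\Sigma$ be the covariance of $\nabla L(\xs,\eta)$.
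\begin{enumerate}[label=(\roman*)]
\item The empirical problem has saddle points, and every measurable choice $(\hat x_k,\hat\mu_k)$ satisfies \eqref{eq:intro}.
\item If $S$ is semidifferentiable at $0$, then $\sqrt k\,\big((x_k,\mu_k)-(\xs,\mus)\big)$ converges in law to $S'(Z,0)$, where $Z$ is a centered Gaussian vector with covariance $\Sigma$.
\item If moreover $\Lambda=S'(\cdot,0)$ is linear, then
\begin{equation}\label{eq:lin}
(x_k,\mu_k)=(\xs,\mus)+\frac1k\sum_{i\le k}\Lambda\xi_i+o_P(k^{-1/2}).
\end{equation}
The limit law is Gaussian with covariance $\Lambda\Sigma\Lambda^*$, and $(x_k,\mu_k)$ is an asymptotically efficient estimator of the saddle point when the law of $\eta$ is unknown.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) Assumption \ref{A3} implies $0\in\operatorname{int}\Omega$. Saddle points therefore exist when $f$ is replaced by any differentiable convex function. By \eqref{eq:S},
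\[
(\hat x_k,\hat\mu_k)\in S(\hat\lambda_k,0),\qquad\hat\lambda_k=\frac1k\sum_{i\le k}\xi(\hat x_k,\eta_i).
\]
The functions $\xi(x,\cdot)$, $x\in\C$, depend on a bounded finite-dimensional parameter with a square integrable Lipschitz constant. They form a Donsker class \cite[Example~19.7]{vdv}. Hence $\hat\lambda_k=O_P(k^{-1/2})$, and $\hat x_k\to\xs$ in probability by \ref{A3}. Asymptotic equicontinuity of the empirical process \cite[Lemma~19.24]{vdv} gives $\hat\lambda_k-\bar\xi_k=o_P(k^{-1/2})$. By \ref{A3}, the distance from $(\hat x_k,\hat\mu_k)$ to $S(\bar\xi_k,0)$ is at most $\varepsilon\|\bar\xi_k\|+o_P(k^{-1/2})$ for every $\varepsilon>0$. Now apply \eqref{eq:main}.

(ii) By \eqref{eq:main}, the rescaled error equals $S'(\sqrt k\,\bar\xi_k,0)+o_P(1)$. The central limit theorem and the continuity of $S'$ give the claim.

(iii) Expansion \eqref{eq:lin} is the preceding identity. Let $P$ be the law of $\eta$, let $\phi$ be bounded with $\E\phi(\eta)=0$, and put $dP_t=(1+t\phi)\,dP$ for small $t$. The risk under $P_t$ is convex. Each of its saddle points $(x^t,\mu^t)$ lies in $S(t\,\E[\phi(\eta)\xi(x^t,\eta)],0)$. Hence $x^t\to\xs$ and
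\[
(x^t,\mu^t)=(\xs,\mus)+t\,\E[\phi(\eta)\Lambda\xi(\xs,\eta)]+o(t).
\]
Such scores $\phi$ are dense among the centered functions in $L^2(P)$, so $\Lambda\xi(\xs,\cdot)$ is the efficient influence function. An estimator is asymptotically efficient exactly when it is asymptotically linear with this influence function \cite[Lemma~25.23]{vdv}, and this is \eqref{eq:lin}.
\end{proof}

In particular, no regular estimator has a smaller asymptotic covariance, whatever its cost \cite[Theorem~25.20]{vdv}. By Proposition~\ref{prop:A3}(iii), this conclusion applies to almost every feasible perturbation of \eqref{P}.

\begin{example}[A degenerate limit]
Let $L(x,\eta)=\frac12\|x-\eta\|^2$, let $h$ be the indicator of any compact convex set $\C$, and omit $A$ and $g$. Then $x_k$ is within $o_P(k^{-1/2})$ of the projection of the sample mean onto $\C$. If $\E\eta$ lies on the boundary of $\C$, the limit law is that of a Gaussian vector projected onto the tangent cone at $\E\eta$. This law is in general not Gaussian, and the situation is outside the scope of \cite{ddj,dr}.
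\end{example}

\subsection{Two obstructions}
\begin{example}[Bias of plain conditional gradient steps]\label{ex:blind}
Let $h(x)=x_1^2/(2-2|x_2|)$ on the unit $\ell^1$ ball of $\mathbb R^2$, with $h(0,\pm1)=0$. Let $f(x)=\frac12\|x-(\varepsilon,0)\|^2$ with $0<\varepsilon<1$. The minimizer of $f+h$ is $(\varepsilon/2,0)$.

Run the conditional gradient method with exact gradients and a step $\gamma\in[\varepsilon^2,1]$, and put $a=\gamma/(2-\gamma)$. At $x=(0,\pm a)$, every $s\in\C$ satisfies
\[
h(s)+\ip{\nabla f(x),s}\ge-(1-|s_2|)\varepsilon^2/2-a|s_2| .
\]
Since $a>\varepsilon^2/2$, the unique oracle answer is $(0,\mp1)$, and the next iterate is $(0,\mp a)$. The method cycles between these two points. For $\varepsilon=\sqrt\gamma$, all iterates and all their averages stay at distance at least $\sqrt\gamma/2$ from the solution.
\end{example}

\begin{example}[Infinite dimension]\label{ex:hilbert}
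The sparsity argument of \cite{jaggi} rules out Theorem~\ref{thm:main} for general weakly compact sets. In $\ell^2$, let $h$ be the indicator of $\C=\{x\ge0:\sum_ix_i\le1\}$ and let $f=\frac12\|\cdot\|^2$, without noise. Then \ref{A3} holds and $\hat x_k=0$. Every finitely supported query admits a basis vector as an exact answer. A convex combination of the first basis vector and $N$ such answers has norm at least $(N+1)^{-1/2}$. A method with such queries and outputs therefore cannot satisfy \eqref{eq:intro} with $O(k)$ oracle calls.
\end{example}

\section{Conclusion}\label{sec:conc}
For stable finite-dimensional instances of \eqref{P}, one linear minimization per sample and a fixed number of stored vectors reproduce the empirical saddle point to first order. This holds for every bounded convex domain, and it includes the multiplier and degenerate limit laws.

The result is asymptotic. We have not optimized the exponents in \ref{P3}, and the remainder produced by the proof decays slowly and depends on the dimension. Assumption \ref{A3} also excludes nonunique multipliers. Useful finite-sample remainders and a primal version without dual uniqueness remain open, as does a deterministic schedule valid for every $h$.

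\end{document}
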